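\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb,enumerate,mdframed,graphicx,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lt}{\mathcal{L}}

\title{Entropy of Dependent Experiments\\ with a Black-Box Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
For a source with $N$ symbols and entropy deficiency at most $\Delta$, the surprise of $n$ independent samples typically deviates from $n$ times the Shannon entropy by $O(\sqrt{n\Delta\log N})$ (Skorski, 2017). We ask how far this can be improved by an experiment that chooses the coins of the sampler and may add a known constant to the entropy. For error probability $0.1$ we prove the following.
\begin{enumerate}[(a)]
\item Once $n$ exceeds a constant multiple of $N\log^2N$, an experiment with $O(n\log n)$ calls achieves deviation $O(1+\sqrt{N\Delta})$, which \emph{does not grow with $n$}.
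\item For samplers with enough coins, no experiment with $n\,\mathrm{polylog}(nN)$ calls beats $\sqrt{\Delta\min(n,N)}$, up to polylogarithmic factors and an additive constant. With only $O(n)$ calls and $\Delta\ge4/N$, the deviation is at least $\Omega(\sqrt{n/N})-O(1)$.
\end{enumerate}
Consequently independent repetition, known to be optimal for entropy flattening with a constant gap, is not optimal for small gaps. Over a fixed alphabet, gap $\delta$ takes $\Theta(\delta^{-1}\log\delta^{-1})$ queries rather than $\Theta(\delta^{-2})$.

The construction writes the entropy as an integral of logarithms and realizes each node of an equal-weight quadrature by an exactly flat distribution.
\end{abstract}

\section{Introduction}

Repeating an experiment makes its outcome nearly flat. If $Z$ consists of $n$ independent copies of a source $X$, then the \emph{surprise} $\log\frac1{P_Z(Z)}$ is close to $nH(X)$ with high probability. This is how Shannon entropy is turned into min-entropy in constructions of pseudorandom generators~\cite{HILL} and in statistical zero knowledge~\cite{GSV}. For a fixed source that is not already flat, the deviation has order $\sqrt n$ by the central limit theorem. A better analysis can only improve the coefficient.

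In these applications, however, the source comes with a \emph{sampler}: a function $f\colon D\to\X$ on a finite set of coins, with $X=f(x)$ for uniform $x\in D$. One is then free to run a different experiment. Write $N=|\X|\ge2$, let $H(f)=H(X)$, and call $\Delta(f)=\log N-H(f)$ the \emph{deficiency}. Logarithms are natural.

A \emph{$q$-query experiment} is a randomized algorithm that evaluates $f$ at no more than $q$ adaptively chosen points and outputs an element $Z$ of a countable set. It may depend on $D$ and $\X$, and only its queries are counted. Let $p_f$ be the distribution of $Z$. We are interested in bounds
\begin{align}\label{eq:dev}
\Pr\left[\,\left|\log\frac1{p_f(Z)}-nH(f)-h\right|>\sigma\right]\le\epsilon ,
\end{align}
where the offset $h$ does not depend on $f$. We say that the experiment has \emph{deviation $\sigma$ for $(n,\Delta)$} if \eqref{eq:dev} holds with $\epsilon=0.1$ whenever $\Delta(f)\le\Delta$. Independent repetition has $q=n$ and $h=0$.

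\begin{mdframed}
\textbf{(Problem)} What is the smallest deviation for $(n,\Delta)$, over all experiments that make not much more than $n$ queries?
\end{mdframed}

\subsection{Related works and our results}

\subsubsection{Related works}
For independent repetition and constant $\epsilon$, Holenstein and Renner~\cite{HR} obtain $\sigma=O(\sqrt n\log N)$. Skorski~\cite{Sko} brings in the deficiency and obtains the leading term $\sqrt{n\Delta\log(2+N\Delta)}$, with a change of behaviour at $\Delta\approx1/N$. His examples have small alphabets and almost full entropy. That setting suggested our question.

The closest result on general experiments is due to Chen, G\"o\"os, Vadhan and Zhang~\cite{CGVZ}. They show that flattening with a constant entropy gap needs $\Omega(\log^2N)$ queries, so that repetition is optimal. There the alphabet is vastly larger than the number of queries. We know of no earlier black-box experiment that beats the $\sqrt n$ law with a near-linear number of queries, and of no earlier lower bound that stays nearly tight when $n$ is comparable to $N$ or larger.

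\subsubsection{Our results and techniques in a nutshell}
With a logarithmic overhead in queries, the answer is
\[
\sqrt{\Delta\min(n,N)}
\]
up to polylogarithmic factors and an additive constant. So for $n\le N$ the bound of~\cite{Sko} is essentially optimal among all such experiments. For larger $n$ it can be beaten: the deviation stops growing. If $\Delta<\frac1{7N}$, it drops to a single nat even for small $\epsilon$. Table~\ref{tab:summary} collects the bounds.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|l|l|}
\hline
reference & queries & deviation & regime\\ \hline
\cite{HR} & $n$ & $O(\sqrt n\log N)$ & \\ \hline
\cite{Sko} & $n$ & $O(\sqrt{n\Delta\log(2+N\Delta)})$ & \\ \hline
Theorem~\ref{thm:upper} & $O(n\log n)$ & $O(\sqrt{N\min(\Delta,1)})$ & $n\ge CN\log^2N$\\ \hline
Theorem~\ref{thm:lower}(a) & $Kn$ & $\Omega(\sqrt{N\min(\Delta,1)/K^3})$ & $n\ge N$\\ \hline
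Theorem~\ref{thm:lower}(a) & $O(n)$ & $\Omega(\sqrt{n\Delta\log N})$ & $n\le N^{0.99}$\\ \hline
Theorem~\ref{thm:lower}(b) & $O(n)$ & $\Omega(\sqrt{n/N})$ & $\Delta\ge4/N$\\ \hline
\end{tabular}}
\smallskip
\caption{Deviations for $\epsilon=0.1$ and $\Delta\le\log N$, omitting additive terms $O(\log N)$. The lower bounds assume that $D$ is large enough.}
\label{tab:summary}
\end{table}

The construction needs the coins of the sampler, so it does not apply to a physical source that only supplies samples. Its output is not a list of samples, and its offset $h$ is large, though polynomial in $n$ and $\log|D|$.

\subsubsection{Applications to entropy flattening}
Flattening in the sense of~\cite{CGVZ} asks for less than \eqref{eq:dev}, since only one threshold $\tau$ matters. We phrase it in terms of the surprise. An experiment is a \emph{$\delta$-flattener} if, for some $h$ and every $f$ with $\Delta(f)\le\Delta$, the following holds with probability at least $0.9$: the surprise is at least $h+6$ if $H(f)\ge\tau+\delta$, and at most $h-6$ if $H(f)\le\tau-\delta$. The output then has large smooth min-entropy in the first case and small smooth max-entropy in the second.

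Let $Q(N,\Delta,\delta)$ be the least number of queries that suffices for every $D$ and $\tau$. Repetition gives a bound quadratic in $1/\delta$. Corollary~\ref{cor:flat} shows that for small $\delta$ the dependence is nearly linear.

\subsubsection{Our results in detail}
Below, $C$ and $c$ are positive absolute constants, which may change from one statement to another.

\begin{theorem}[Deviation independent of the length]\label{thm:upper}
Let $0<\epsilon<\frac12$ and $n\ge CN\log^2(n/\epsilon)$. For every $D$ there are an experiment with at most $Cn\log(n/\epsilon)$ queries and an offset $h$ such that every $f\colon D\to\X$ satisfies \eqref{eq:dev} with
\[
\sigma=C\left(\sqrt{N\min(\Delta(f),1)\log(1/\epsilon)}+\log(1/\epsilon)\right).
\]
If $\Delta(f)<\frac1{7N}$, then \eqref{eq:dev} holds with $\sigma=1$.
\end{theorem}

\begin{remark}[Intuitions]
Let $P$ be the distribution of the source. Without knowing $P(y)$, rejection sampling produces a uniform element of $f^{-1}(y)$ together with a dummy set of known size. This is an exactly flat distribution, of entropy $\log(nP(y)+s)$ plus a known constant, for an $s$ of our choice. The integral of this logarithm over $s$ contains the term $-nP(y)\log P(y)$. We therefore output one such element for each node of a quadrature rule. The rule is extremely accurate except near the singularity, which only matters for rare symbols. Each rare symbol costs a constant variance, and there are $O(N\Delta)$ of them.
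\end{remark}

\begin{theorem}[Lower bounds for all experiments]\label{thm:lower}
Suppose that a $q$-query experiment has deviation $\sigma$ for $(n,\Delta)$, where $q=Kn$, $K\ge1$ and $|D|\ge40000Nq^2$.
\begin{enumerate}[(a)]
\item With $\ell=\log(2+N/n)$ we have
\[
\sigma+\ell\ \ge\ c\sqrt{\frac{\min(n,N)\cdot\ell\cdot\min(\Delta,\ell)}{K^3}} .
\]
\item If $\Delta\ge4/N$, then $(\sigma+6)^2\ge\frac n{2N}\,e^{-9K}$.
\end{enumerate}
\end{theorem}

By (b), for fixed $N$ the factor $\log n$ in the query bound of Theorem~\ref{thm:upper} is necessary.

\begin{remark}[Techniques]
The hard sources in (a) consist of blocks, each either spread over several symbols or concentrated on one. This idea comes from~\cite{CGVZ}, where the blocks are so numerous that a typical run meets none of them twice. We must go far beyond this birthday bound. We score the output with a completely monotone function of its probability, and differentiate in the fraction of concentrated blocks. The blocks that a run meets contribute a centered sum. For the other blocks, the main term is an average of squares and has the favourable sign.
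\end{remark}

\begin{corollary}[The optimal deviation]\label{cor:opt}
Let $n\ge2$, $0\le\Delta\le\log N$, $Cn\log n\le q\le n\,\mathrm{polylog}(nN)$ and $|D|\ge40000Nq^2$. Let $\sigma^*$ be the infimum of the deviations for $(n,\Delta)$ of $q$-query experiments. Then $1+\sigma^*$ equals $1+\sqrt{\Delta\min(n,N)}$ up to a factor $\mathrm{polylog}(nN)$.
\end{corollary}

\begin{corollary}[Flattening with a small gap]\label{cor:flat}
\leavevmode
\begin{enumerate}[(a)]
\item For fixed $N\ge2$ and $\delta\to0$ we have $Q(N,\log N,\delta)=\Theta(\delta^{-1}\log\delta^{-1})$.
\item If $C/N\le\Delta\le1$ and $0<\delta\le\sqrt{\Delta/N}$, then
\[
c\,\frac{(N\Delta)^{1/3}}\delta\ \le\ Q(N,\Delta,\delta)\ \le\ C\,\frac{(N\Delta)^{1/2}}\delta\log^3\frac N\delta .
\]
\end{enumerate}
\end{corollary}

The exponents of $N\Delta$ in (b) do not match, and we leave that gap open.

\subsection{Organization}
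Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} contains the construction, the lower bounds and the corollaries, in this order. Section~\ref{sec:conc} lists what remains open. Two routine lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d=|D|$. A distribution $P$ on $\X$ has deficiency $\log N-H(P)$.

\subsection{Deficiency and random samplers}

\begin{lemma}\label{lem:def}
If $P$ has deficiency $\Delta$, then at most $7N\Delta$ symbols have $P(y)\le\frac1{2N}$, and the surprise of $P$ has variance at most $(2+\log N)\Delta$.
\end{lemma}

We write $f\sim P$ when the values $f(x)$, $x\in D$, are drawn independently from $P$.

\begin{lemma}\label{lem:emp}
If $f\sim P$, $0<\zeta\le1$ and $d\ge40000N/\zeta^2$, then $|H(f)-H(P)|\le\zeta$ with probability at least $0.99$.
\end{lemma}

\subsection{Equal-weight quadrature}

\begin{proposition}[Bernstein~\cite{Ber}; see also~\cite{Kui}]\label{prop:quad}
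For every $k\ge1$ there are $m\le Ck^2$ nodes $t_1,\dots,t_m\in[0,1]$, not necessarily distinct, such that $\frac1m\sum_j\pi(t_j)=\int_0^1\pi(t)\,dt$ for all polynomials $\pi$ of degree at most $k$.
\end{proposition}

By repeating all nodes equally often we may assume that $m\ge k$.

\begin{lemma}\label{lem:quad}
For these nodes and every $a\ge m$,
\[
\Bigl|\sum_{j=1}^m\log(a+mt_j)-\int_0^m\log(a+s)\,ds\Bigr|\le2m3^{-k}.
\]
\end{lemma}
\begin{proof}
On $[0,m]$ we have $\log(a+s)=\log(a+\frac m2)+\log(1+v)$, where $v=\frac{s-m/2}{a+m/2}$ and $|v|\le\frac13$. The Taylor polynomial of degree $k$ has error at most $3^{-k}$, and the rule integrates it exactly. \qed
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{An experiment with bounded deviation}

Let $P$ be the distribution of the source and put $\lambda_y=nP(y)$. The experiment simulates a Poisson process of rate $n$. At each arrival it queries a fresh uniform point of $D$. The arrivals with answer $y$ form a Poisson process of rate $\lambda_y$, whose points are uniform in $f^{-1}(y)$. These $N$ processes are independent, so one stream of queries serves all symbols at once.

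On the process of $y$ we run trials one after another. By the strong Markov property, trials with given parameters are independent. There are two kinds. Fix a positive integer $T$.

\paragraph{A race with parameter $s$.} Here $s\ge0$ is a multiple of $1/T$ and $\lambda_y+s>0$. Start an exponential clock of rate $s$. If an arrival $x\in f^{-1}(y)$ comes before the clock rings, stop and return $x$ with a uniform element of $\{1,\dots,nT\}$. Otherwise stop when it rings and return one of $sTd$ dummy values, uniformly.

There are $\lambda_yTd$ outcomes of the first type, and their total probability is $\lambda_y/(\lambda_y+s)$. So the outcome is uniform, and its surprise is exactly
\begin{align}\label{eq:race}
\log(\lambda_y+s)+\log(Td).
\end{align}
The duration is exponential with rate $\lambda_y+s$. This is a variant of the Bernoulli race of~\cite{DHKN}. The use of a preimage to carry the entropy $\log|f^{-1}(y)|$ is familiar from statistical zero knowledge~\cite{Oka}.

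\paragraph{A count.} Return the number $J$ of arrivals before an exponential clock of rate $1$ rings. Then $\Pr[J=j]=\lambda_y^j/(1+\lambda_y)^{j+1}$. The surprise is $\log(1+\lambda_y)+V$, where $V=J\log(1+1/\lambda_y)$, and $V=0$ if $\lambda_y=0$. Its mean is
\begin{align}\label{eq:count}
(1+\lambda_y)\log(1+\lambda_y)-\lambda_y\log\lambda_y=1+\int_0^1\log(\lambda_y+s)\,ds .
\end{align}
Moreover $V\ge0$ and $\Pr[V\ge v]\le e^{-v}$, whatever $\lambda_y$ is. Thus a count covers the singular part of the integral without bias.

\begin{proof}[of Theorem~\ref{thm:upper}]
Apply Proposition~\ref{prop:quad} with $k=\lceil C_1\log(n/\epsilon)\rceil$, and put $M=mn^2$ and $T=20NM$. Choosing first $C_1$ and then $C$ large enough, we have
\begin{align}\label{eq:par}
m\ge10,\qquad 2NM3^{-k}\le\tfrac1{20},\qquad Ne^{-m/3}\le\tfrac\epsilon{16},\qquad n\ge8mN .
\end{align}
We first describe an experiment with no limit on its queries. Its output $Z^*$ lists the following data in a fixed order.
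\begin{enumerate}
\item Query $n$ independent uniform points of $D$ and output these points. Call a symbol \emph{light} if it occurs fewer than $2m$ times among the answers. Let $\Lt$ be the set of light symbols.
\item For each symbol $y$ run $n^2$ groups of $m$ trials, and output the outcomes. Group $i$, for $0\le i<n^2$, consists of races with parameters $im+mt_j$, $1\le j\le m$, rounded up to multiples of $1/T$.

Group $0$ of a light symbol is different. It consists of one count, followed by races with independent parameters $s_{y,1},\dots,s_{y,m-1}$. Here $s_{y,j}$ is a uniform multiple of $1/T$ in $[j,j+1)$. These parameters are also output.
\item Put
\[
h(\Lt)=n\log d+(NM-|\Lt|)\log(Td)+|\Lt|\bigl(1+(m-1)\log T\bigr),
\]
and let $h_1=3+\max_{\Lt'\subseteq\X}h(\Lt')$. Output a uniform element of a set of size $\lceil e^{h_1-h(\Lt)}\rceil$.
\end{enumerate}
A symbol with $\lambda_y=0$ is always light, so every trial ends almost surely.

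\medskip\noindent\emph{Light symbols are few.}
Call Step 1 \emph{good} if $\lambda_y\ge m$ for all $y\notin\Lt$ and $\lambda_y\le4m$ for all $y\in\Lt$. By the Chernoff bounds each symbol violates this with probability at most $e^{-m/3}$. So Step 1 is good except with probability $\epsilon/16$. In that case light symbols have $P(y)\le\frac1{2N}$ by \eqref{eq:par}, and Lemma~\ref{lem:def} gives
\begin{align}\label{eq:light}
|\Lt|\le N\min(7\Delta(f),1).
\end{align}

\noindent\emph{The surprise of $Z^*$.}
For a given $f$, the output of Step 1 determines $\Lt$. Fix a good such output. The surprise of $Z^*$ is the sum of the conditional surprises of its entries. For $y\in\Lt$ let $V_y$ be the variable $V$ of its count, and let $\xi_y$ be
\[
V_y+\sum_{j=1}^{m-1}\log(\lambda_y+s_{y,j})
\]
minus its expectation. By \eqref{eq:race} and \eqref{eq:count}, the surprise of $Z^*$ equals
\begin{align}\label{eq:sum}
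h_1+\sum_{y\in\X}\int_0^M\log(\lambda_y+s)\,ds+\sum_{y\in\Lt}\xi_y
\end{align}
up to three errors, each at most $\frac1{20}$:
\begin{itemize}
\item The ceiling in Step 3 contributes at most $e^{-3}$.
\item Restricting parameters to multiples of $1/T$ contributes at most $NM/T$, because $\lambda_y+s\ge1$ wherever it is done.
\item The quadrature contributes at most $2NM3^{-k}$, by Lemma~\ref{lem:quad} with $a=\lambda_y+im$. Indeed $a\ge m$ for every group that uses the nodes $t_j$.
\end{itemize}
The integral in \eqref{eq:sum} is $(\lambda_y+M)\log(\lambda_y+M)-\lambda_y\log\lambda_y-M$. By Taylor's theorem
\[
0\le(\lambda_y+M)\log(\lambda_y+M)-M\log M-\lambda_y(1+\log M)\le\frac{\lambda_y^2}{2M}.
\]
Now $\sum_y\lambda_y=n$, $\sum_y\lambda_y^2\le n^2$ and $-\sum_y\lambda_y\log\lambda_y=nH(f)-n\log n$. So the integrals add up to $nH(f)+h_2$ within $\frac1{2m}\le\frac1{20}$, where $h_2$ does not depend on $f$. With $h=h_1+h_2$, the surprise of $Z^*$ is within $\frac15$ of
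\[
nH(f)+h+\sum_{y\in\Lt}\xi_y .
\]

The $\xi_y$ are independent. The tail bound on $V_y$ gives $\E e^{t(V_y-\E V_y)}\le e^{O(t^2)}$ for $|t|\le\frac12$. The term $\log(\lambda_y+s_{y,j})$ lies in an interval of length $1/j$, and $\sum_jj^{-2}<2$. By Hoeffding's lemma, $\E e^{t\xi_y}\le e^{O(t^2)}$ for $|t|\le\frac12$. Markov's inequality, optimized over $t$, then shows that except with probability $\epsilon/2$,
\begin{align}\label{eq:xi}
\Bigl|\sum_{y\in\Lt}\xi_y\Bigr|=O\Bigl(\sqrt{|\Lt|\log(1/\epsilon)}+\log(1/\epsilon)\Bigr).
\end{align}
If $\Delta(f)<\frac1{7N}$, the sum is empty by \eqref{eq:light}.

\medskip\noindent\emph{The number of queries.}
After a good Step 1, the $j$-th of the $M$ trials of any symbol has an exponential duration of rate at least $j/2$. In group $i\ge1$ this holds because the rate is at least $im$ and $j\le(i+1)m$. In group $0$ the rate is at least $m$ for a symbol that is not light, and at least $\max(1,j-1)$ for a light one.

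A sum of independent exponentials with rates $1,\dots,M$ is distributed as the maximum of $M$ independent exponentials of rate $1$. So a given symbol is unfinished at time $t$ with probability at most $Me^{-t/2}$. Take $t=\lceil2\log(16NM/\epsilon)\rceil=O(\log(n/\epsilon))$. All symbols are finished by time $t$ except with probability $\epsilon/16$. The number of arrivals by then exceeds $2nt$ with probability at most $e^{-nt/3}\le\epsilon/16$.

The actual experiment outputs $Z=Z^*$ if $n+2nt$ queries suffice, and $Z=\bot$ otherwise. Thus $\Pr[Z=\bot]\le3\epsilon/16$. Let $p^*$ be the distribution of $Z^*$. For $z\ne\bot$ we have $p_f(z)\le p^*(z)$, and
\[
\Pr\bigl[Z\ne\bot,\ p_f(Z)<\tfrac12p^*(Z)\bigr]\le\sum_{z\ne\bot}\bigl(p^*(z)-p_f(z)\bigr)=\Pr[Z=\bot].
\]
So the surprises of $Z$ and $Z^*$ differ by at most $\log2$, except with probability $6\epsilon/16$. The failure probabilities add up to at most $15\epsilon/16$. Both claims follow from \eqref{eq:light}, \eqref{eq:xi} and $\frac15+\log2<1$. \qed
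\end{proof}

\subsection{Merging two symbols}

We turn to the lower bounds. Since $d\ge q$, we may assume that the experiment always queries exactly $q$ distinct points. For $f\sim P$ its answers are then independent samples from $P$.

Given a center $\mu\in\mathbb R$ and a margin $G>0$, define
\[
\psi(g)=\frac1G\int_Ie^{-\kappa g}\,\frac{d\kappa}\kappa,\qquad I=[e^{\mu-G/2},e^{\mu+G/2}] .
\]
This function takes values in $[0,1]$, and
\begin{align}\label{eq:lip}
0\le-\psi'(g)\le\frac1{Gg}.
\end{align}
Put $\Psi=\psi(p_f(Z))$, and let $\Phi(P)$ be the expectation of $\Psi$ over $f\sim P$ and the run.

Let $P^+$ and $P^-$ be random distributions. The experiment \emph{separates them with margin $G$} if, for some $\mu$ and both signs,
\[
\Pr_{f\sim P^\pm}\left[\pm\Bigl(\log\frac1{p_f(Z)}-\mu\Bigr)\ge\frac G2+5\right]\ge0.88 .
\]
The probability includes the choice of $P^\pm$ and the run. On these events $\Psi\ge0.99$ and $\Psi\le0.01$, respectively. Hence separation implies
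\begin{align}\label{eq:sep}
\E\Phi(P^+)-\E\Phi(P^-)\ge0.7 .
\end{align}

For $Y\subseteq\X$ let
\[
\Phi_Y(P)=\E_{f\sim P}\bigl[\Psi\cdot\mathbf 1\{\text{no answer lies in }Y\}\bigr].
\]
The runs counted here never see a symbol of $Y$. Still, $\Phi_Y$ depends on how the mass inside $Y$ is divided, because $p_f(Z)$ also counts other runs with the same output. The key lemma says that merging two symbols can hardly decrease it.

\begin{lemma}[Merging]\label{lem:merge}
Let $a,b\in Y$ be distinct, with $P(a)=P(b)=v\le\frac14$. Let $P^a$ and $P^b$ arise from $P$ by giving the whole mass $2v$ to $a$ and to $b$, respectively. Then
\[
\tfrac12\Phi_Y(P^a)+\tfrac12\Phi_Y(P^b)\ \ge\ \Phi_Y(P)-\frac{40(qv)^2}G .
\]
\end{lemma}

\begin{proof}
\emph{A coupling.} Choose $\rho\le\frac12$ with $\rho(1-\rho)=v$, so that $\rho\le2v$. Draw the values of $f_0$ independently from $P$ conditioned on avoiding $a$ and $b$. Independently, let $R_1,R_2$ be independent subsets of $D$, each containing every point independently with probability $\rho$. Put $S_1=R_1\setminus R_2$ and $S_2=R_2\setminus R_1$.

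For $y_1,y_2\in\{a,b\}$, let $f$ equal $y_1$ on $S_1$, $y_2$ on $S_2$, and $f_0$ elsewhere. Then $f\sim P$ if $y_1\ne y_2$, and $f\sim P^y$ if $y_1=y_2=y$. Also let $f_j$ equal $y_j$ on $R_j$ and $f_0$ elsewhere. For each output $z$, consider the probabilities, over the run only, of outputting $z$ in the following ways:
\begin{center}
\begin{tabular}{ll}
$s'$ & on $f_0$;\\
$s$ & on $f_0$, without querying $S_1\cup S_2$;\\
$w'$ & on $f_0$, with no answer in $Y$;\\
$w$ & on $f_0$, with no answer in $Y$ and without querying $S_1\cup S_2$;\\
$r_j$ & on $f_0$, querying $R_j$;\\
$t_j=t_j(y_j)$\quad & on $f_j$, querying $R_j$.
\end{tabular}
\end{center}
We suppress $z$ in the notation. The definitions give
\begin{align}\label{eq:ws}
w\le s\le p_f(z),\qquad 0\le w'-w\le s'-s\le r_1+r_2 .
\end{align}
Since $a,b\in Y$, the number $w$ is also the probability that the run on $f$ outputs $z$ with no answer in $Y$. With $\chi(a)=1$ and $\chi(b)=-1$ we get
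\begin{align}\label{eq:second}
\Phi_Y(P^a)+\Phi_Y(P^b)-2\Phi_Y(P)=\sum_{y_1,y_2}\chi(y_1)\chi(y_2)\,\E\sum_zw\,\psi(p_f(z)).
\end{align}
We approximate the right-hand side in two steps by an average of squares.

\medskip\noindent\emph{Step 1: making $p_f$ additive.}
Call a run \emph{double} if it queries both $R_1$ and $R_2$, possibly at one point. Runs that avoid $S_1\cup S_2$ are the same on $f$ and $f_0$, and they contribute $s$ to $p_f(z)$. Runs that query $R_1$ but not $R_2$ are the same on $f$ and $f_1$, and symmetrically for $f_2$. All other runs on $f$ are double. Hence $\sum_z|p_f(z)-s-t_1-t_2|$ is at most the sum of the probabilities of a double run on $f$, $f_1$ and $f_2$.

The triples $(f_0(x),\mathbf 1_{R_1}(x),\mathbf 1_{R_2}(x))$ are independent and identically distributed. For each of the three samplers, the value at $x$ depends only on the triple at $x$. So the triples at the $q$ queried points are again independent with the same distribution, and a double run has probability at most $q^2\rho^2$. By \eqref{eq:lip} and \eqref{eq:ws},
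\begin{align}\label{eq:err1}
\E\sum_zw\,\bigl|\psi(p_f(z))-\psi(s+t_1+t_2)\bigr|\le\frac{3q^2\rho^2}G .
\end{align}
Terms that depend on at most one of $y_1,y_2$ cancel in \eqref{eq:second}. We may therefore replace $\psi(s+t_1+t_2)$ by
\begin{align*}
\Gamma(s)&=\psi(s+t_1+t_2)-\psi(s+t_1)-\psi(s+t_2)+\psi(s)\\
&=\frac1G\int_Ie^{-\kappa s}(1-e^{-\kappa t_1})(1-e^{-\kappa t_2})\,\frac{d\kappa}\kappa .
\end{align*}

\noindent\emph{Step 2: replacing $w,s$ by $w',s'$.}
Outputs with $s'=0$ have $w=w'=0$ and can be ignored. Let $t=\min(t_1,t_2)$. Since $(1-e^{-\kappa t_1})(1-e^{-\kappa t_2})\le\kappa t$, we have
\[
0\le\Gamma(s')\le\frac t{Gs'},\qquad 0\le\Gamma(s)-\Gamma(s')\le\frac tG\Bigl(\frac1s-\frac1{s'}\Bigr)\quad(s>0).
\]
By \eqref{eq:ws}, both $w(\Gamma(s)-\Gamma(s'))$ and $(w'-w)\Gamma(s')$ lie between $0$ and $t(s'-s)/(Gs')$. This remains true for $s=0$, as then $w=0$. Subtracting them gives
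\[
|w\Gamma(s)-w'\Gamma(s')|\le\frac{t\,(r_1+r_2)}{Gs'}\le\frac{t_2r_1+t_1r_2}{Gs'} .
\]
Condition on $f_0$. Then $r_1$ depends only on $R_1$ and $t_2$ only on $R_2$. Also $\E r_1\le q\rho s'$. Finally $\E\sum_zt_2\le q\rho$, because the runs on $f_2$ and $f_0$ agree until they first query $R_2$. The same holds with the indices exchanged, so
\begin{align}\label{eq:err2}
\E\sum_z|w\Gamma(s)-w'\Gamma(s')|\le\frac{2q^2\rho^2}G .
\end{align}

\noindent\emph{The main term.}
Given $f_0$, the numbers $w'$ and $s'$ are fixed, and the pairs $(t_j(a),t_j(b))$, $j=1,2$, are independent and identically distributed. With expectations conditional on $f_0$,
\[
\sum_{y_1,y_2}\chi(y_1)\chi(y_2)\,\E\,\Gamma(s')=\frac1G\int_Ie^{-\kappa s'}\Bigl(\E\bigl[e^{-\kappa t_1(b)}-e^{-\kappa t_1(a)}\bigr]\Bigr)^2\frac{d\kappa}\kappa\ \ge\ 0 .
\]
Adding \eqref{eq:err1} and \eqref{eq:err2} over the four pairs $(y_1,y_2)$ shows that \eqref{eq:second} is at least $-20q^2\rho^2/G\ge-80(qv)^2/G$. \qed
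\end{proof}

\subsection{Two families of hard sources}

Put $\gamma=1/40000$.

\begin{proposition}[Blocks]\label{prop:blocks}
Let $L\ge2$ be a power of two and $B$ a positive integer with $BL\le N/2$. Let $\alpha$ satisfy $1/B\le\alpha\le\gamma$ and $\alpha/q\le L/N$. There are random distributions $P^\pm$ and a number $H_*$ such that
\begin{enumerate}[(i)]
\item $P^\pm$ always has deficiency at most $(2+\log L)BL/N$;
\item $\pm(H(P^\pm)-H_*)\ge\sqrt{B\alpha}\,\log L/(40q)$ with probability at least $0.99$;
\item if a $q$-query experiment separates them with margin $G$, then $G\le4\sqrt{B\alpha^3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix disjoint blocks $Y_1,\dots,Y_B\subseteq\X$ of size $L$. Each block gets mass $u=\alpha/q$, and the remaining mass is spread uniformly outside the blocks. Let $b_1,\dots,b_B$ be independent bits with mean $\theta$. If $b_i=0$, the mass of $Y_i$ is spread uniformly over it. If $b_i=1$, it is put on one symbol of $Y_i$, chosen uniformly and independently. Call the result $P_\theta$, and set
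\[
\eta=\frac1{10\sqrt{B\alpha}},\qquad P^\pm=P_{(1\mp\eta)/2}.
\]

(i) The deficiency of $P$ is $\sum_yP(y)\log(NP(y))$. Outside the blocks, $\log(NP(y))\le\log\frac N{N-BL}\le2BL/N$. Inside them $NP(y)\le L$, and their total mass is at most $BL/N$.

(ii) We have $H(P_\theta)=H_*-u\log L\cdot(\sum_ib_i-B/2)$ for a constant $H_*$. By Chebyshev's inequality, $\sum_ib_i$ is within $\eta B/4$ of its mean except with probability $4/(\eta^2B)=400\alpha\le0.01$. In that case $\pm(H(P^\pm)-H_*)\ge u\log L\cdot\eta B/4$, which is the claimed bound.

(iii) We differentiate as in Russo's formula~\cite{Rus}. Let $\theta\in[\frac14,\frac34]$ and $\beta_i=\frac{b_i-\theta}{\theta(1-\theta)}$. Let $A_i$ indicate that some answer lies in $Y_i$. Then
\[
\frac d{d\theta}\E\Phi(P_\theta)=\E\Bigl[\Psi\sum_iA_i\beta_i\Bigr]+\sum_i\E\bigl[\Psi(1-A_i)\beta_i\bigr].
\]
The masses of the blocks are fixed, so $(A_i)_i$ is independent of $(b_i)_i$. Also $\E A_i\le qu=\alpha$. Thus $\sum_iA_i\beta_i$ has mean zero and variance at most $\frac{16}3B\alpha$. As $|\Psi-\frac12|\le\frac12$, the first term is at least $-2\sqrt{B\alpha}$.

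The $i$-th summand of the second term equals
\[
\E[\Phi_{Y_i}(P_\theta)\mid b_i=1]-\E[\Phi_{Y_i}(P_\theta)\mid b_i=0].
\]
Fix the other blocks. We pass from $b_i=0$ to $b_i=1$ by a knockout tournament on $Y_i$. In each match a fair coin decides which of two symbols of equal mass takes both masses. The final winner is uniform in $Y_i$. For $1\le j\le\log_2L$ there are $2^{j-1}$ matches between symbols of mass $u2^{-j}$. Applying Lemma~\ref{lem:merge} to the matches one at a time, the summand is at least
\[
-\frac{40}G\sum_{j\ge1}2^{j-1}(\alpha2^{-j})^2=-\frac{20\alpha^2}G .
\]
Integrating over $\theta$ and using \eqref{eq:sep},
\[
0.7\le\eta\Bigl(2\sqrt{B\alpha}+\frac{20B\alpha^2}G\Bigr)=0.2+\frac{2\sqrt{B\alpha^3}}G ,
\]
which proves (iii). \qed
\end{proof}

The second family has the shape of the extremal distributions in~\cite{Sko}, except that the distinguished symbol is rare. Let $U_p$ give mass $p$ to a fixed symbol $y_0$ and mass $\frac{1-p}{N-1}$ to every other symbol.

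\begin{proposition}[One rare symbol]\label{prop:rare}
Let $0<\eta\le p\le\frac1{2N}$. Then $U_{p+\eta}$ and $U_p$ have deficiency at most $2/N$, and $H(U_{p+\eta})-H(U_p)\ge\eta\log\frac1{2Np}$. If a $q$-query experiment separates $P^+=U_{p+\eta}$ and $P^-=U_p$ with margin $G$, then
\[
0.7\le\eta\sqrt{q/p}+\eta q/G .
\]
\end{proposition}

\begin{proof}
Let $r\in[p,2p]$. All probabilities of $U_r$ are at most $\frac1{N-1}$, so its deficiency is at most $\log\frac N{N-1}\le\frac2N$. Also $\frac d{dr}H(U_r)=\log\frac{1-r}{(N-1)r}\ge\log\frac1{2Np}$.

Let $\beta_x=(\mathbf 1\{f(x)=y_0\}-r)/(r(1-r))$, and let $A_x$ indicate that $x$ is queried. Then
\[
\frac d{dr}\Phi(U_r)=\E\Bigl[\Psi\sum_xA_x\beta_x\Bigr]+\sum_x\E\bigl[\Psi(1-A_x)\beta_x\bigr].
\]
The sum $\sum_xA_x\beta_x$ has $q$ independent centered terms, one per answer, and variance at most $2q/p$. So the first term is at most $\sqrt{q/p}$.

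For the second term, fix $f$ outside $x$. Let $s$ be the probability of outputting $z$ without querying $x$. Let $t_y$ be the probability of outputting $z$ and querying $x$ when $f(x)=y$. The summand for $x$ is an average, over $f$ outside $x$ and over $y\ne y_0$, of
\[
\sum_zs\bigl(\psi(s+t_{y_0})-\psi(s+t_y)\bigr)\le\sum_zs\bigl(\psi(s)-\psi(s+t_y)\bigr)\le\frac1G\sum_zt_y ,
\]
where we used \eqref{eq:lip}. Now $\sum_zt_y$ is the probability of querying $x$, which does not depend on $y$. So the second term is at most $q/G$. Integrate over $r\in[p,p+\eta]$ and use \eqref{eq:sep}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
We use the following observation. Suppose that $P^\pm$ have deficiency at most $\Delta-1/n$, and that $\pm n(H(P^\pm)-H_*)\ge G$ with probability at least $0.99$, where $G\ge2(\sigma+6)$. Then the experiment separates them with margin $G$. Indeed, apply Lemma~\ref{lem:emp} with $\zeta=1/n$ and then \eqref{eq:dev}. With probability at least $0.88$, the surprise lies on the correct side of $\mu=h+nH_*$, at distance at least $G-1-\sigma\ge G/2+5$.

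\medskip\noindent(a) Let $L$ be the least power of two with $L\ge2+N/n$. Then
\[
\ell\le\log L\le2\ell,\qquad \tfrac16\min(n,N)\le N/L\le n .
\]
Put $\nu=\min(1,\Delta/\ell)$, $B=\lfloor\nu N/(12L)\rfloor$ and $\alpha=\gamma/K$. The claim reads
\[
\sigma+\ell\ge c\,\ell\sqrt{\nu\min(n,N)/K^3},
\]
and we have $\nu\min(n,N)\le72(B+1)$. If $B\alpha<1$, then $\nu\min(n,N)\le144K/\gamma$, and the claim holds for small $c$.

Otherwise Proposition~\ref{prop:blocks} applies, since $\alpha/q\le1/n\le L/N$. As $3\ell\ge2$, the deficiency of $P^\pm$ is at most $\nu(2+2\ell)/12\le\Delta/2$. This is at most $\Delta-1/n$, because $\Delta\ge\nu\ell\ge12\ell L/N\ge2/n$. Let
\[
G=\frac{\sqrt{B\alpha}\,\log L}{40K}.
\]
Then $G>4\sqrt{B\alpha^3}$, because $\log L>160\gamma$. So the experiment does not separate $P^\pm$ with margin $G$. By the observation,
\[
2(\sigma+6)>G\ge\frac\ell{40}\sqrt{\frac{\gamma\,\nu\min(n,N)}{144K^3}} .
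\]
The claim follows since $\sigma+6\le9(\sigma+\ell)$.

\medskip\noindent(b) Put $S=\sigma+6$, $p=S^2/n$ and $\Lambda=\log\frac1{2Np}$. We must show that $\Lambda\le9K$. Suppose not. Then $p<\frac1{2N}$, $n\ge N$, and $\eta=4S/(n\Lambda)$ is at most $p$. The distributions of Proposition~\ref{prop:rare} have deficiency at most $2/N\le\Delta-1/n$, and their entropies differ by at least $4S/n$. By the observation, with $H_*$ the midpoint, they are separated with margin $2S$. Hence
\[
0.7\le\frac{4\sqrt K}\Lambda+\frac{2K}\Lambda\le\frac{6K}\Lambda<\frac23,
\]
a contradiction. \qed
\end{proof}

\subsection{The optimal deviation and entropy flattening}

\begin{proof}[of Corollary~\ref{cor:opt}]
If $n\ge CN\log^2N$, the upper bound is Theorem~\ref{thm:upper} with $\epsilon=0.1$. Otherwise $n=O(\min(n,N)\log^2N)$, and we use independent repetition. By Lemma~\ref{lem:def} and Chebyshev's inequality, it has deviation $\sqrt{10n\Delta(2+\log N)}$. The lower bound follows from Theorem~\ref{thm:lower}(a), since $\log2\le\ell\le2\log N$ and $\min(\Delta,\ell)\ge\Delta\log2/\log N$. \qed
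\end{proof}

\begin{proof}[of Corollary~\ref{cor:flat}]
An experiment with deviation $\sigma\le n\delta-6$ is a $\delta$-flattener for every threshold. The upper bounds follow from Theorem~\ref{thm:upper}, with $n=\lceil C'\sqrt N/\delta\rceil$ in (a) and $n=\lceil C'\sqrt{N\Delta}\,\delta^{-1}\log^2(N/\delta)\rceil$ in (b), for a large constant $C'$. The condition on $n$ holds in (a) for small $\delta$, and in (b) because $\sqrt{N\Delta}/\delta\ge N$.

For the lower bounds take $d$ large enough, so that Lemma~\ref{lem:emp} applies with $\zeta=\min(\delta,\Delta/2)$. Suppose that $\pm(H(P^\pm)-\tau)\ge2\delta$ with probability at least $0.99$, and that either $\Delta=\log N$ or $P^\pm$ have deficiency at most $\Delta/2$. Then a $\delta$-flattener for $\tau$ separates $P^\pm$ with margin $2$.

(a) Let $\Lambda=\log\frac1{2N\delta}$, which is at least $4$ for small $\delta$. Apply Proposition~\ref{prop:rare} with $p=\delta$ and $\eta=4\delta/\Lambda$. We get $0.7\Lambda\le4\sqrt{q\delta}+2q\delta$, so $q=\Omega(\Lambda/\delta)$.

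(b) Take
\[
L=2,\quad B=\lfloor N\Delta/12\rfloor,\quad\alpha=\gamma B^{-1/3},\quad q=\bigl\lfloor\sqrt{B\alpha}/(120\delta)\bigr\rfloor .
\]
Since $N\Delta\ge C$, we may assume that $B$ is large, so that $B\alpha\ge1$. From $\delta\le\sqrt{N\Delta}/N$ we get $q=\Omega(NB^{-1/6})$. Hence $\alpha/q=O(B^{-1/6}/N)$, which is at most $2/N$. So Proposition~\ref{prop:blocks} applies. The deficiency in (i) is at most $\Delta/2$, and the bound in (ii) is at least $3\delta\log2\ge2\delta$. As $4\sqrt{B\alpha^3}=4\gamma^{3/2}<2$, no $q$-query experiment is a $\delta$-flattener for $\tau=H_*$. Finally $q=\Omega((N\Delta)^{1/3}/\delta)$. \qed
\end{proof}

\section{Conclusion}\label{sec:conc}

For experiments that control the coins of the sampler and have a polylogarithmic overhead, independent repetition is essentially optimal until $n$ reaches the alphabet size. Beyond that point the deviation levels off at about $\sqrt{N\Delta}$. Two questions remain. One is the exact dependence on the overhead $K$, where we do not claim that the power in Theorem~\ref{thm:lower}(a) is best possible. The other is the exponent of $N\Delta$ for flattening at a single threshold, which lies between $\frac13$ and $\frac12$.

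\appendix

\section{Proof of Lemma~\ref{lem:def}}

Put $t_y=NP(y)\in[0,N]$ and $\varphi(t)=t\log t-t+1\ge0$. Then $N\Delta=\sum_y\varphi(t_y)$. For $t\le\frac12$ we have $\varphi(t)\ge\varphi(\frac12)>\frac17$, which gives the first claim.

The variance of the surprise is at most $\frac1N\sum_yt_y\log^2t_y$. The function $(2+\log N)\varphi(t)-t\log^2t$ vanishes at $t=1$, and its derivative is $\log t\cdot\log(N/t)$. It is therefore nonnegative on $[0,N]$, which gives the second claim. \qed

\section{Proof of Lemma~\ref{lem:emp}}

Let $\hat P$ be the distribution sampled by $f$. It is the empirical distribution of $d$ independent samples from $P$. Summing over the support of $P$,
\[
H(f)-H(P)=\sum_y\bigl(\hat P(y)-P(y)\bigr)\log\frac1{P(y)}-\sum_y\hat P(y)\log\frac{\hat P(y)}{P(y)} .
\]
The first sum is centered, with variance at most $\frac1d\sum_yP(y)\log^2P(y)\le N/d$. The second lies between $0$ and $\sum_y(\hat P(y)-P(y))^2/P(y)$, whose mean is at most $N/d$. So $\E|H(f)-H(P)|\le2\sqrt{N/d}\le\zeta/100$, and Markov's inequality finishes the proof. \qed

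\end{document}
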